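\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\vt}{\vartheta}
\newcommand{\Os}{O_*}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sn}[1]{[\![#1]\!]}

\title{Pointwise third-order likelihood inference for smooth plug-in sequential designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locally optimal design for a non-linear model can be run sequentially by plugging the current estimate into its closed form, as in the PICS algorithm of Ghosh, Khamaru and Dasgupta. To first order, the data can then be analyzed as if the design had been fixed. The established higher-order corrections for sequential designs are justified only after averaging over the parameter. We prove expansions that hold at each parameter value, locally uniformly. We assume a smooth model with a compact parameter space, an initial stage of fixed size, a design rule that is smooth near the true interior parameter, and identifiability under every design the rule can select. Under either of two further conditions, the signed likelihood root is normal up to an error $O(n^{-3/2+\varepsilon})$, with explicit mean and covariance. Corrected confidence limits, a parametric bootstrap and a Bartlett correction attain the same accuracy, while the fixed-design mean correction generally leaves an error of order $n^{-1/2}$. The first condition is of Cram\'er type and holds for normal errors. The second requires a cross-information matrix to be nonsingular and allows discrete responses. It holds for the D-optimal logistic dose-response design. There the expansion is valid under PICS, although it is false for the optimal design that PICS approaches.
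\end{abstract}

\section{Introduction}\label{sec:intro}

The best design for a non-linear model depends on the parameter that the experiment is meant to estimate. Consider, for instance, a binary response at dose $x$ with
\begin{equation}\label{eq:logit}
\Pb(Y=1)=\frac{1}{1+\exp\{-\beta(x-x_0)\}},\qquad \theta=(\beta,x_0).
\end{equation}
The locally D-optimal design \citep{AP83} gives equal weight to the doses
\begin{equation}\label{eq:logitdesign}
x_\pm(\theta)=x_0\pm c_*/\beta,\qquad c_*\tanh(c_*/2)=1,\quad c_*\approx1.5434 .
\end{equation}
\citet{GKD24} proposed using such formulas sequentially. Each new design point is drawn from the optimal design evaluated at the current maximum likelihood estimate (MLE). They called the method PICS, for ``plug into closed-form solution''. It is an alternative to the procedure of \citet{CM93}, which solves an optimization problem to find each point. \citet{FGS23} studied a closely related batch algorithm.

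These papers show that the MLE has the same normal limit as under the optimal design. The purpose of the experiment, however, is a confidence statement, and the effect of sequential design on such statements is an old concern \citep{FTW85}. For independent continuous data, likelihood theory goes well beyond the normal limit. An adjusted signed likelihood root gives confidence limits with coverage error $O(n^{-3/2})$, which is called third-order accuracy \citep{BN86}. For fully sequential designs, the corresponding theory consists of the \emph{very weak expansions} of \citet{W89}. These describe the coverage probability averaged over a smooth prior, and do not bound it at any given $\theta$.

Two obstacles stand in the way of a pointwise theory. The data have long memory, because every response affects all later design points. Moreover, discrete data need not admit a smooth expansion at all. Under the fixed design \eqref{eq:logitdesign} the likelihood depends on two binomial counts, and lattice effects of this kind undermine the usual corrections \citep{FJ89}.

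In this paper we overcome both obstacles for smooth plug-in rules whose designs identify the parameter. Given a Cram\'er-type condition or a nonsingular cross-information matrix, we obtain expansions and confidence limits with locally uniform error $O(n^{-3/2+\varepsilon})$, for every $\varepsilon>0$. Both main steps use the feature that distinguishes PICS: the next design is a smooth function of the estimate.

First, we show that the characteristic function of the signed root is almost a polynomial in $\theta$ on small balls. A suitable average of a polynomial equals its value at a point, so very weak expansions become pointwise ones. Second, we show that the feedback can remove the lattice. An earlier response moves more of the later doses than a recent one does, so responses enter the final statistic with gradually changing weights. When the cross-information matrix is nonsingular, this replaces Cram\'er's condition up to almost the frequency $n^{3/2}$.

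Section~\ref{sec:setup} sets out the notation and two examples. Section~\ref{sec:weak} reviews the very weak approach and related work. Section~\ref{sec:main} gives the corrections and their guarantees, and Section~\ref{sec:examples} applies them to the examples. Section~\ref{sec:discussion} discusses the limits of the results. The regularity conditions and all proofs are in the Appendix.

\section{Background, notation, problem set up and examples}\label{sec:setup}

Let $\Theta\subset\mathbb{R}^d$ be compact, and let $p(y\mid\theta,x)$ be the density of the response at design point $x$. Suppose that the design associated with a value $u\in\Theta$ has support points $x_1(u),\ldots,x_k(u)$ and weights $w_1(u),\ldots,w_k(u)$. One step of the experiment yields an observation $Z$, whose density we write as $f(z\mid\theta,u)$. There are two versions.
\begin{itemize}
\item In PICS, one support point is drawn at random. Then $z=(j,y)$ and $f=w_j(u)\,p(y\mid\theta,x_j(u))$.
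\item In balanced PICS, each point of an equally weighted design is used once. Then $z=(y_1,\ldots,y_k)$ and $f=\prod_jp(y_j\mid\theta,x_j(u))$.
\end{itemize}
Our results concern a general $f$, and do not require the designs to be optimal.

The static initial stage has a fixed size, and we record all of it as one observation $Z_1$. Let $\F_t$ be the $\sigma$-field generated by $Z_1,\ldots,Z_t$. For $t\ge2$,
\[
Z_t\mid\F_{t-1}\ \sim\ f(\cdot\mid\theta,u_t),\qquad u_t=\hth_{t-1}.
\]
Here $\hth_t$ is a measurable maximizer over $\Theta$ of $L_t$, the logarithm of the joint density of $Z_1,\ldots,Z_t$. Up to a term free of $\theta$, $L_t$ is the ordinary log-likelihood.

Write $\ell(z;\theta,u)=\log f(z\mid\theta,u)$. Let $\nabla$ and $\nabla_u$ denote its gradients in $\theta$ and $u$. Expectations for one step are written $\E_{\theta,u}$, and those for the whole experiment $\E_\theta$. The Fisher information and the \emph{cross-information} are
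\[
J(\theta,u)=\E_{\theta,u}[\nabla\ell\,\nabla\ell^\T],\qquad
\Gamma(\theta)=\E_{\theta,\theta}[\nabla\ell\,\nabla_u\ell^\T].
\]
Let $V(\theta,u)$ be the lower triangular Cholesky factor of $J(\theta,u)^{-1}$, so that $VV^\T=J^{-1}$. Without arguments, $J$ and $V$ are evaluated at $(\theta,\theta)$.

\begin{definition}[Signed root; see \citealp{BG90}]
Let $\lambda$ be continuous on $\Theta$ and let $\vt\in\Theta$. For $0\le j\le d$, let $\vt^{(j)}$ maximize $\lambda$ among the points whose first $j$ coordinates agree with those of $\vt$. The signed root $\rho=\rho[\lambda]$ has coordinates
\[
\rho_j(\vt)=\operatorname{sign}\bigl(\vt^{(j-1)}_j-\vt_j\bigr)\sqrt{2\bigl\{\lambda(\vt^{(j-1)})-\lambda(\vt^{(j)})\bigr\}},\qquad 1\le j\le d .
\]
Ties are resolved measurably. The signed likelihood root is $R_n=\rho[L_n](\theta)$.
\end{definition}

Thus $R_{n,1}$ is the signed root of the profile likelihood ratio for $\theta_1$, with the other coordinates as nuisance parameters. Likewise, $R_{n,1}^2+\cdots+R_{n,q}^2$ is the likelihood ratio statistic for $(\theta_1,\ldots,\theta_q)$.

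\begin{example}[Non-linear regression]\label{ex:growth}
The first model of \citet{GKD24} is $Y=\alpha_1\exp(-\alpha_2/x)+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$ and $0<x_{\min}\le x\le x_{\max}$. Its D-optimal design has equal weights at
\[
x_1=\max\Bigl(\frac{\alpha_2x_{\max}}{\alpha_2+x_{\max}},\,x_{\min}\Bigr),\qquad x_2=x_{\max}.
\]
We let $\theta=(\alpha_2,\alpha_1,\sigma)$ range over a compact box with positive coordinates.
\end{example}

\begin{example}[Logistic dose-response]\label{ex:logit}
Take the model \eqref{eq:logit} with the design \eqref{eq:logitdesign}. We let $\Theta$ be a compact box on which $\beta>0$, and assume that the doses $x_\pm(u)$ are available for all $u\in\Theta$.
\end{example}

\section{The very weak approach}\label{sec:weak}

The posterior distribution of $\theta$ does not depend on the rule that produced the design. It can therefore be expanded in the same way as for a fixed design. Averaging over the data gives an expansion of
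\begin{equation}\label{eq:weak}
\int\eta(\theta)\,\E_\theta\,g(R_n)\,d\theta
\end{equation}
for a smooth prior density $\eta$, and similarly for other pivots. \citet{W86,W89} developed this method for sequential tests and adaptive linear models. \citet{WC97} and \citet{CW05} used it to correct confidence sets in adaptive linear and non-linear regression; see \citet{LSC06} for a review. This is the closest earlier work. In particular, the idea of correcting a pivot by derivatives of the limiting design is due to these authors.

An expansion of \eqref{eq:weak} leaves the integrand undetermined. For example, an error $n^{-1/2}\sin(\sqrt n\,\theta_1)$ contributes less than any power of $1/n$ to its integral against a smooth, compactly supported $\eta$. For independent continuous data, \citet{BG90} pass from posterior expansions to frequentist ones, but in that setting the existence of a frequentist expansion is known from Edgeworth theory.

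The general theory for dependent data does not supply this step. \citet{GH83} require weak dependence and a conditional Cram\'er condition. The martingale expansion of \citet{M93} has one correction term and applies to smooth test functions. \citet{Y97} treats distribution functions under a non-degeneracy condition from Malliavin calculus, which does not cover binary responses. To our knowledge, pointwise third-order expansions have not been established for fully sequential non-linear designs.

\section{Inference after PICS: corrections and theoretical guarantees}\label{sec:main}

The corrections are computed from the expected log-likelihood of one step,
\[
\lambda_{\theta,u}(\vt)=\E_{\theta,u}\,\ell(Z;\vt,u).
\]
For $\vt$ near $\theta$, let $W(\vt;\theta,u)$ be minus the inverse of the Jacobian matrix of $\rho[\lambda_{\theta,u}]$ at $\vt$. It satisfies $W(\theta;\theta,u)=V(\theta,u)$. Write $W_{pj}$ for the entries of $W(\vt;\theta,\theta)$, regarded as functions of $(\vt,\theta)$, and define
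\begin{align}
a_j(\theta)&=\sum_p\partial_{\theta_p}W_{pj}\Big|_{\vt=\theta},\label{eq:a}\\
B_{jk}(\theta)&=\sum_{p,q}\Bigl\{\partial_{\theta_p}\partial_{\theta_q}(W_{pj}W_{qk})+\partial_{\theta_p}\bigl(W_{qk}\,\partial_{\vt_q}W_{pj}\bigr)\Bigr\}\Big|_{\vt=\theta}.\label{eq:B}
\end{align}
The coefficients for a fixed design are obtained by holding $u$ constant during the differentiation. Let $a^{\rm fix}(\theta)$ be the fixed-design version of $a$, evaluated afterwards at $u=\theta$. The chain rule gives $a=a^{\rm fix}+a^{\rm fb}$, where the \emph{feedback term} is
\begin{equation}\label{eq:fb}
a^{\rm fb}_j(\theta)=\sum_p\partial_{u_p}V_{pj}(\theta,u)\Big|_{u=\theta}.
\end{equation}
For large $n$, let $N_{n,\theta}$ denote the normal distribution on $\mathbb{R}^d$ with mean $a/\sqrt n$ and covariance $I+(B-aa^\T)/n$.

\subsection{Theoretical guarantees}

Conditions (A.1)--(A.3) are stated in Section~\ref{sec:conditions}. They involve an open set $U\subset\Theta$ on which the design rule is smooth. In all three theorems, $\varepsilon>0$ is arbitrary and the bounds are uniform for $\theta$ in any compact subset of $U$. The first theorem needs only smoothness and identifiability.

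\begin{theorem}[Moments and smooth functions]\label{thm:smooth}
Under (A.1) and (A.2),
\[
\E_\theta R_n=\frac{a(\theta)}{\sqrt n}+O(n^{-3/2+\varepsilon}),\qquad
\E_\theta R_nR_n^\T=I+\frac{B(\theta)}{n}+O(n^{-2+\varepsilon}).
\]
Moreover, $\E_\theta\,g(R_n)=\int g\,dN_{n,\theta}+O(n^{-3/2+\varepsilon})$ for every Schwartz function $g$.
\end{theorem}

The proof is in Section~\ref{sec:proof1}. To approximate probabilities we add (A.3), which asks for \emph{either} a Cram\'er-type condition \emph{or} nonsingularity of $\Gamma$.

\begin{theorem}[Pointwise third-order expansion]\label{thm:main}
Under (A.1)--(A.3),
\[
\sup_{S}\bigl|\Pb_\theta(R_n\in S)-N_{n,\theta}(S)\bigr|=O(n^{-3/2+\varepsilon}),
\]
where the supremum is over all convex Borel sets $S\subset\mathbb{R}^d$.
\end{theorem}

The proof is in Section~\ref{sec:proof2}. We now turn to inference. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. A correction evaluated at an estimate outside $U$ may be defined arbitrarily.

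\begin{theorem}[Tests and confidence limits]\label{thm:inference}
Assume (A.1)--(A.3). In (i)--(iii), the distribution function of the statistic is uniformly within $O(n^{-3/2+\varepsilon})$ of that of the stated law.
\begin{enumerate}[label=(\roman*)]
\item \emph{Corrected root.} With $s=B_{11}-a_1^2-2\sum_pV_{p1}\,\partial_{\theta_p}a_1$, the statistic
\[
R_n^*=\Bigl(R_{n,1}-\frac{a_1(\hth_n)}{\sqrt n}\Bigr)\Bigl(1-\frac{s(\hth_n)}{2n}\Bigr)
\]
is approximately $N(0,1)$.
\item \emph{Bootstrap.} Let $H_n(x;\theta)=\Pb_\theta(R_{n,1}\le x)$, and let $\theta^{(1)}$ be the MLE with the first coordinate held at $\theta_1$. Then $H_n(R_{n,1};\theta^{(1)})$ is approximately uniform on $[0,1]$.
\item \emph{Bartlett correction.} For $1\le q\le d$, the statistic
\[
\sum_{j\le q}R_{n,j}^2\Big/\Bigl\{1+\frac1{qn}\sum_{j\le q}B_{jj}(\hth_n)\Bigr\}
\]
is approximately $\chi^2_q$.
\item \emph{Ignoring the feedback.} Uniformly in $x$,
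\[
\Pb_\theta\Bigl(R_{n,1}-\frac{a_1^{\rm fix}(\hth_n)}{\sqrt n}\le x\Bigr)=\Phi(x)-\frac{a_1^{\rm fb}(\theta)\,\phi(x)}{\sqrt n}+O(n^{-1}).
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof3}. We add some remarks on the three theorems.

\begin{remark}
The statistics in (i) and (ii) depend on $\theta$ only through $\theta_1$. Inverting them gives one-sided and two-sided confidence sets with coverage error $O(n^{-3/2+\varepsilon})$. Method (ii) needs no derivatives, because $H_n$ can be found by simulating the whole sequential experiment. For independent data it is due to \citet{DMS01}.
\end{remark}

\begin{remark}
Consistency of the MLE, which \citet{GKD24} assume, follows here from (A.1) and (A.2). The squared errors of the plug-in values have expectations that sum to order $\log n$, so one might expect a term of order $(\log n)/n$. The theorems show that the law of $R_n$ has no such term. They also show that the initial stage has no effect through order $1/n$.
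\end{remark}

\begin{remark}\label{rem:canonical}
Many closed-form designs are derived from a canonical form of the model \citep{FTW92}. They keep the response probabilities and the weights at fixed values. Then $\ell(z;\theta,\theta)$ does not depend on $\theta$. Differentiating gives $\nabla_u\ell=-\nabla\ell$ at $u=\theta$, and hence
\[
\Gamma(\theta)=-J(\theta,\theta).
\]
For these designs (A.3) follows from (A.1) and (A.2), even if the response takes only two values.
\end{remark}

\begin{remark}
If $d=1$ and the design is locally optimal, then $J(\theta,u)$ is maximized at $u=\theta$, so $a^{\rm fb}=0$. The feedback can then be ignored at order $n^{-1/2}$. With several parameters, D-optimality makes only the determinant stationary, and $a^{\rm fb}$ is nonzero in both of our examples.
\end{remark}

\section{The examples revisited}\label{sec:examples}

In both examples, the derivatives of $\ell$ are bounded by polynomials in the responses, which gives (A.1). Every design has two distinct support points, which identify $\theta$ and give nonsingular information. Continuity and compactness then give (A.2). This applies to both versions of PICS.

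\subsection{Example 1: Non-linear regression}

Let $U$ consist of the interior points of $\Theta$ at which $x_1>x_{\min}$. We verify (A.3)(a). Given the support points used, the phase in that condition is a constant plus a sum of terms $p_je_j+q_je_j^2$, with independent standard normal $e_j$. Since $J$ is nonsingular, $p_j^2+q_j^2\ge c|b|^2$ for some $j$ when $|b'|/|b|$ is small. The condition follows from
\[
\bigl|\E\exp\{i(pe_j+qe_j^2)\}\bigr|^2=(1+4q^2)^{-1/2}\exp\{-p^2/(1+4q^2)\}.
\]
The same argument applies to other regression models with normal errors.

To compute the feedback term for $\alpha_2$, consider balanced PICS, so that $n$ counts pairs of observations. The design depends only on $u_1$, through $1/x_1-1/x_2=1/u_1$. With $g_0=\alpha_1\exp(-\alpha_2/x_{\max})$,
\[
V_{11}(\theta,u)=\frac{\sigma u_1}{g_0}\sqrt{1+e^{2\alpha_2/u_1}},
\qquad\text{so}\qquad
a_1^{\rm fb}=\frac{\sigma}{g_0\sqrt{1+e^2}} .
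\]
The effect of the feedback is proportional to the noise-to-signal ratio.

\subsection{Example 2: Logistic dose-response}

Let $U$ be the interior of $\Theta$. By Remark~\ref{rem:canonical}, all three theorems apply. For PICS with one observation per step, put $v(z)=e^z/(1+e^z)^2$ and $z_\pm=\beta(u_2-x_0)\pm c_*\beta/u_1$. Then
\[
J(\theta,u)=\frac12\sum_\pm v(z_\pm)\begin{pmatrix}z_\pm^2/\beta^2&-z_\pm\\-z_\pm&\beta^2\end{pmatrix}.
\]
The function $zv(z)$ is stationary at $\pm c_*$, so $\partial_{u_2}V_{21}=0$ at $u=\theta$. When $u_2=x_0$, we have $V_{11}=\beta\{z_+^2v(z_+)\}^{-1/2}$. Hence the feedback term for the slope is
\[
a_1^{\rm fb}=\frac1{2c_*\sqrt{v(c_*)}}=\frac1{\sqrt{c_*^2-1}}\approx0.851
\]
for every $\theta$. At $n=100$, the leading term in Theorem~\ref{thm:inference}(iv) moves nominal tail probabilities of $5\%$ to about $4.1\%$ and $5.9\%$.

Now suppose that the experimenter is given the true optimal design and splits the observations equally between its two doses. Then $R_n$ is a function of two binomial counts and has an atom of size at least $c/n$. The conclusion of Theorem~\ref{thm:main} is therefore false for this design, which also shows that (A.3) cannot be dropped.

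The contrast is greater when $\beta$ is known. The optimal design is then the single dose $x_0$, and every function of the success count has an atom of size at least $c/\sqrt n$. Under PICS, Remark~\ref{rem:canonical} applies, and $R_n^*$ is normal up to $O(n^{-3/2+\varepsilon})$.

\section{Concluding remarks and discussion}\label{sec:discussion}

Under (A.1)--(A.3), plug-in designs support likelihood inference of essentially the same accuracy as independent continuous data. The only change to the fixed-design corrections is that the design must be differentiated along with the model.

Several cases lie outside these results. The rule of \citet{CM93} is not a smooth function of the estimate. The model of \citet{GKD24} with an unknown change point is not smooth enough for (A.1). In their binary factorial example the support is fixed and only the weights adapt. Then $\Gamma=0$, and only Theorem~\ref{thm:smooth} is available, provided the weights are smooth and bounded away from zero. We have not determined whether the factor $n^\varepsilon$ can be removed, or whether feedback yields expansions beyond third order for discrete responses.

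\section{Appendix}

\subsection{Regularity conditions}\label{sec:conditions}

The set $\Theta$ is compact, and $U\subset\Theta$ is open in $\mathbb{R}^d$.
\begin{enumerate}[label=(A.\arabic*)]
\item (Smoothness.) The density $f(z\mid\theta,u)$ is positive and jointly measurable, for $u\in\Theta$ and $\theta$ in an open set $\Theta'\supset\Theta$. Its logarithm $\ell$ is infinitely differentiable in $\theta$ for each $u$, and jointly in $(\theta,u)$ on $\Theta'\times U$. For every $k$, the function $\ell$ and these derivatives up to order $k$ are bounded in absolute value by some $G_k(z)$, where
\[
\sup_{\theta,u\in\Theta}\E_{\theta,u}G_k(Z)^p<\infty\quad\text{for all }p .
\]
The density of $Z_1$, which does not involve $u$, satisfies the same requirements.
\item (Identifiability.) For some $c>0$ and all $\theta,\vt,u\in\Theta$,
\[
\lambda_{\theta,u}(\theta)-\lambda_{\theta,u}(\vt)\ge c|\vt-\theta|^2 .
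\]
\item (Smoothing.) At least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item For some $c>0$, all $\theta,u\in U$, all $b\in\mathbb{R}^d$ and all matrices $b'$ with $|b'|\le c|b|$,
\[
1-\bigl|\E_{\theta,u}\exp\bigl(i\{b\cdot\nabla\ell+\operatorname{tr}(b'\nabla^2\ell)\}\bigr)\bigr|^2\ge c\min(1,|b|^2).
\]
\item $\Gamma(\theta)$ is nonsingular for every $\theta\in U$.
\end{enumerate}
\end{enumerate}

Condition (A.1) permits differentiation under the integral sign. Thus $\nabla\ell$ and $\nabla_u\ell$ have mean zero under $\E_{\theta,u}$, and $\E_{\theta,\theta}\,\partial_u\nabla\ell=-\Gamma$. By (A.2), $J(\theta,u)\ge2cI$ for $\theta\in U$ and $u\in\Theta$.

All bounds below are uniform over compact subsets of $U$, and over the stated ranges of $t$ and $\omega$. We write $X=\Os(e)$ if $\|X\|_{L^p(\Pb_\theta)}\le C_p\,e$ for every finite $p$. An event is \emph{negligible} if its probability is $O(n^{-p})$ for every $p$. Constants may change from line to line.

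\subsection{Reduction to a finite-dimensional state}

Fix an integer $A\ge4$, to be chosen large later, and put $K=2A+4$. Let $\gamma(z;\theta,u)$ be the vector with entries
\[
\partial_\theta^\alpha\ell(z;\theta,u)-\partial_\vt^\alpha\lambda_{\theta,\theta}(\vt)\big|_{\vt=\theta},\qquad1\le|\alpha|\le K .
\]
Define
\[
D_t=\frac1t\sum_{s\le t}\gamma(Z_s;\theta,u_s),\qquad\bar\gamma(\theta,u)=\E_{\theta,u}\gamma ,
\]
where the first summand uses the density of $Z_1$. Let $D^{(j)}$ be the block of $D$ with $|\alpha|=j$. We call $D^{(1)}$ the score block. We have $|\bar\gamma(\theta,u)|\le C|u-\theta|$, and the score block of $\bar\gamma$ vanishes for every $u$.

\begin{lemma}\label{lem:state}
Assume (A.1) and (A.2).
\begin{enumerate}[label=(\roman*)]
\item $\hth_t-\theta$ and $D_t$ are $\Os(t^{-1/2})$, and $R_t=\Os(1)$.
\item There are smooth functions $F$ and $r$ with bounded derivatives, and with $\theta+F$ confined to a compact subset of $U$, such that
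\[
\hth_t-\theta=F(\theta,D_t)+\Os(t^{-A}),\qquad t^{-1/2}R_t=r(\theta,D_t)+\Os(t^{-A}).
\]
They satisfy $F=J^{-1}D^{(1)}+O(|D|^2)$ and $r=V^\T D^{(1)}+O(|D|^2)$. For $j\ge3$, $\partial r/\partial D^{(j)}=O(|D|^2)$.
\item Outside a negligible event, each derivative of $\rho[L_n/n]$ at $\theta$ of order at most three equals a smooth function of $(\theta,D_n)$ plus $O(|D_n|^{2A})$. At $D=0$, that function is the corresponding derivative of $\rho[\lambda_{\theta,\theta}]$.
\item $\E_\theta D_n=O(n^{-1}\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtract from each summand of $L_t(\vt)$ its conditional expectation. By Burkholder's inequality, each $\vt$-derivative of the resulting martingale is $\Os(\sqrt t)$, uniformly in $\vt$. By Sobolev's inequality, the same holds for its $C^k$ norm on a neighborhood of $\Theta$, for every $k$. Together with (A.2), this gives
\begin{equation}\label{eq:conc}
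L_t(\vt)-L_t(\theta)\le-c(t-1)|\vt-\theta|^2+\Os(\sqrt t)\,|\vt-\theta|
\end{equation}
simultaneously for all $\vt\in\Theta$. Hence all points with $L_t(\vt)\ge L_t(\theta)$ lie within $\Os(t^{-1/2})$ of $\theta$. These include the maximizers that define $R_t$, and so $|R_t|^2=\Os(1)$. Burkholder's inequality and the bound on $\bar\gamma$ now give $D_t=\Os(t^{-1/2})$, which proves (i).

Except with probability $O(t^{-p})$ for every $p$, the function $L_t/t$ therefore has three properties. Its derivatives up to order $K+1$ are bounded by a constant. Its Hessian is uniformly negative definite on a fixed small ball about $\theta$. Its gradient at $\theta$ is small.

Consider any function $\lambda$ with these properties. For $\vt$ near $\theta$, the maximizers $\vt^{(j)}$ within the ball are unique and lie within $C(|\nabla\lambda(\theta)|+|\vt-\theta|)$ of $\theta$. They are smooth by the implicit function theorem. Put $\lambda_j(\vt_1,\ldots,\vt_j)=\lambda(\vt^{(j)})$ and $y_j=\vt_j^{(j-1)}$. Taylor's formula gives
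\begin{equation}\label{eq:morse}
\rho_j(\vt)=(y_j-\vt_j)\Bigl\{-2\int_0^1(1-s)\,\partial_j^2\lambda_j\bigl(\vt_1,\ldots,\vt_{j-1},y_j+s(\vt_j-y_j)\bigr)\,ds\Bigr\}^{1/2}.
\end{equation}
Thus $\rho$ is smooth, jointly with any parameters on which $\lambda$ depends smoothly. It is a diffeomorphism on a fixed ball about $\theta$, because $\rho_j$ depends only on $\vt_1,\ldots,\vt_j$ and $\partial_j\rho_j\le-c$ there. At the maximizer, minus its inverse Jacobian is the Cholesky factor of $(-\nabla^2\lambda)^{-1}$.

Differentiate \eqref{eq:morse} and the equations for the maximizers. This expresses the derivatives of $\rho$ at $\theta$ up to order three through derivatives of $\lambda$ up to order five, at points within $C|\nabla\lambda(\theta)|$ of $\theta$. Consequently, replacing $\lambda$ by its Taylor polynomial of degree $K$ at $\theta$ changes these derivatives and the maximizers by $O(|\nabla\lambda(\theta)|^{K-4})$.

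For $\lambda=L_t/t$, the Taylor polynomial is determined by $(\theta,D_t)$, up to a constant. This defines the functions in (ii) and (iii) for small $D$, and we extend them with a smooth cutoff. By (i) and H\"older's inequality, the exceptional event does not affect the bounds in (ii). Both $F$ and $r$ vanish when $D^{(1)}=0$, and their $D^{(1)}$-derivatives there depend only on $(\theta,D^{(2)})$. At $D=0$ these derivatives are $J^{-1}$ and $V^{-1}J^{-1}=V^\T$. This proves (ii) and (iii).

Finally, $\E_\theta D_t^{(1)}=0$, so (ii) gives $\E_\theta\hth_t-\theta=O(1/t)$. Hence $\E_\theta\bar\gamma(\theta,u_t)=O(1/t)$, and summation gives (iv).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{sec:proof1}

Fix $0<\delta<1/10$ and put $w=n^{-2\delta}$. The following lemma excludes oscillation in $\theta$.

\begin{lemma}\label{lem:poly}
Assume (A.1) and (A.2). Let $g(x)=e^{i\omega\cdot x}x^\alpha$, where $|\omega|\le n^\delta$ and $|\alpha|\le2$. On the ball of radius $w$ about any $\theta_0\in U$, the function $\theta\mapsto\E_\theta\,g(R_n)$ is within $O(n^{-2})$ of a polynomial of degree at most $k_0=\lceil9/\delta\rceil$.
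\end{lemma}

\begin{proof}
Take $A\ge10/\delta$. The vector $\chi(z;\theta,u)=V(\theta,u)^\T\nabla\ell(z;\theta,u)$ has mean zero and covariance $I$ under $\E_{\theta,u}$, for every $u$. Put $\chi_1=0$, $\chi_s=\chi(Z_s;\theta,u_s)$ for $s\ge2$, and $M_t=n^{-1/2}\sum_{s\le t}\chi_s$. Since $V(\theta,u_s)-V=\Os(s^{-1/2})$, Lemma~\ref{lem:state} and Burkholder's inequality give
\begin{equation}\label{eq:RM}
R_n-M_n=\Os\bigl(\sqrt{(\log n)/n}\bigr).
\end{equation}
In this proof only, append $\chi$ to $\gamma$, so that $M_n/\sqrt n$ is a block of $D_n$. We study the finite vector
\[
\mu_t(\theta)=\bigl(\E_\theta[e^{i\omega\cdot M_t}D_t^\beta]\bigr)_{|\beta|\le K}
\]
from time $t_0=\lceil n^\delta\rceil$ to time $n$.

\emph{Step 1: a linear recursion.} The conditional expectation of $e^{i\omega\cdot\chi_t/\sqrt n}D_t^\beta$ given $\F_{t-1}$ is the value at $(D,u)=(D_{t-1},u_t)$ of
\begin{equation}\label{eq:onestep}
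\E_{\theta,u}\Bigl[e^{i\omega\cdot\chi/\sqrt n}\Bigl(D+\frac{\gamma-D}{t}\Bigr)^{\beta}\Bigr]
=\Bigl(1-\frac{|\omega|^2}{2n}\Bigr)D^\beta+\frac{\bar\gamma(\theta,u)-D}{t}\cdot\nabla_DD^\beta+O(e_t),
\end{equation}
where
\[
e_t=t^{-2}+|\omega|\,t^{-1}n^{-1/2}+|\omega|^3n^{-3/2},\qquad\sum_{t\le n}e_t\le C .
\]
The remainder is a polynomial in $D$. Its coefficients, and all their derivatives in $(\theta,u)$, are $O(e_t)$ on compact subsets of $U\times U$. This uses the fact that the first two moments of $\chi$ do not depend on $(\theta,u)$.

In \eqref{eq:onestep}, replace $u$ by $\theta+F(\theta,D)$ and take the Taylor polynomial of degree $K$ in $D$. By Lemma~\ref{lem:state}, these two changes cost $\Os(t^{-A})$. We obtain deterministic matrices $T_t(\theta)$ such that
\begin{equation}\label{eq:recursion}
\mu_t=T_t\mu_{t-1}+O(t^{-A}),\qquad T_t=\Bigl(1-\frac{|\omega|^2}{2n}\Bigr)I+\frac{S(\theta)}t+O(e_t).
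\end{equation}
The second relation may be differentiated in $\theta$ any number of times. Row $\beta$ of $S$ lists the Taylor coefficients of $h\cdot\nabla_DD^\beta$, where $h(D)=\bar\gamma(\theta,\theta+F(\theta,D))-D$.

\emph{Step 2: stability.} We have $h(0)=0$. The linear part of $h(D)+D$ depends only on the score block, and its own score block is zero. Hence $h\cdot\nabla_DD^\beta$ equals $-|\beta|D^\beta$ plus monomials that have either higher degree, or the same degree and more score factors. So $S$ is triangular, in an ordering that does not depend on $\theta$, with diagonal entries $-|\beta|\le0$.

Rescale the coordinates by powers of a small constant, so that the off-diagonal part of $S$ has maximum row sum at most one. In the corresponding norm, for $t>t_0$ and large $n$,
\[
\|T_t\|\le1+t^{-1}+Ce_t,\qquad\|\partial_\theta^kT_t\|\le C_k(t^{-1}+e_t)\quad(k\ge1).
\]
The product of the first bounds over $t\le n$ is $O(n)$, with an exponent that does not depend on $A$. By \eqref{eq:recursion},
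\[
\mu_n=\widetilde\mu_n+O(n^{2-\delta A})=\widetilde\mu_n+O(n^{-8}),\qquad\widetilde\mu_n=T_n\cdots T_{t_0+1}\,\mu_{t_0}.
\]
Leibniz's rule bounds the $k$th derivatives of the matrix product by $C_kn(\log n)^k$.

To differentiate $\mu_{t_0}$, write it as an integral against the density $e^{L_{t_0}(\theta)}$. The values $u_s$ are functions of the data alone. Each differentiation therefore brings a factor $\Os(t_0)$, and $\partial_\theta^k\mu_{t_0}=O(t_0^k)$. It follows that $\partial_\theta^k\widetilde\mu_n=O(n^{1+k\delta})$.

\emph{Step 3: returning to $R_n$.} By \eqref{eq:RM}, $\omega\cdot(R_n-M_n)=\Os(n^{-1/4})$. Hence
\[
g(R_n)=e^{i\omega\cdot M_n}R_n^\alpha\sum_{j<8}\frac{\{i\omega\cdot(R_n-M_n)\}^j}{j!}+\Os(n^{-2}).
\]
Replace $R_n$ by $\sqrt n\,r(\theta,D_n)$, and expand the factor multiplying $e^{i\omega\cdot M_n}$ to degree $K$ in $D_n$. The error is $\Os(n^{6-A})$. The coefficients $q_\beta(\theta)$ of this polynomial, and each of their derivatives, are $O(n^6)$. Thus
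\[
\E_\theta\,g(R_n)=\sum_{|\beta|\le K}q_\beta(\theta)\,\widetilde\mu_{n,\beta}(\theta)+O(n^{-2}).
\]
The $k$th derivatives of the sum are $O(n^{7+k\delta})$. On a ball of radius $w$, its Taylor remainder of order $k_0$ is therefore $O(n^{7-k_0\delta})=O(n^{-2})$.
\end{proof}

\subsubsection*{From averages to point values:}

Choose a smooth real function $\eta_0$, supported in the unit ball, with integral one and vanishing moments of orders $1,\ldots,k_0$. Put $\eta(\theta)=w^{-d}\eta_0((\theta-\theta_0)/w)$. For the functions $g$ in Lemma~\ref{lem:poly},
\begin{equation}\label{eq:point}
\E_{\theta_0}\,g(R_n)=\int\eta(\theta)\,\E_\theta\,g(R_n)\,d\theta+O(n^{-2}).
\end{equation}
We evaluate the right side by the posterior argument of \citet{W89} and \citet{BG90}.

Let $\mathcal B$ be a fixed small ball about $\theta_0$. Let $\mathcal G$ be the set of samples with the following properties, for suitable fixed constants:
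\begin{itemize}
\item on $\mathcal B$, the function $L_n/n$ has bounded derivatives up to order six and a uniformly negative definite Hessian;
\item $|\hth_n-\theta_0|\le2w$;
\item every $\vt\in\Theta$ with $L_n(\vt)\ge\min_{|\theta-\theta_0|\le w}L_n(\theta)$ lies in $\mathcal B$.
\end{itemize}
By \eqref{eq:conc} and the proof of Lemma~\ref{lem:state}, $\mathcal G^c$ is negligible, uniformly in $|\theta-\theta_0|\le w$. Since $R_n=\Os(1)$, we may restrict the expectations in \eqref{eq:point} to $\mathcal G$.

For a sample in $\mathcal G$, let $\rho=\rho[L_n/n]$ and $\widetilde\eta=(\eta/|\det\nabla\rho|)\circ\rho^{-1}$, extended by zero. The substitution $x=\sqrt n\,\rho(\theta)$ gives
\begin{equation}\label{eq:change}
\int\eta(\theta)\,g(\sqrt n\rho(\theta))\,e^{L_n(\theta)}d\theta
=n^{-d/2}e^{L_n(\hth_n)}\int\widetilde\eta(x/\sqrt n)\,g(x)\,e^{-|x|^2/2}dx .
\end{equation}
Integrating the left side over $\mathcal G$ yields the integral in \eqref{eq:point}. On $\mathcal G$, the factor $n^{-d/2}e^{L_n(\hth_n)}$ is at most $C\int_{|\theta-\theta_0|\le3w}e^{L_n(\theta)}d\theta$. Its integral over $\mathcal G$ is therefore $O(w^d)$.

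Apply \eqref{eq:point} and \eqref{eq:change} to
\[
g_\omega(x)=e^{i\omega\cdot x}-e^{-|\omega|^2/2}\bigl\{1+i\omega\cdot x-\tfrac12\omega^\T(xx^\T-I)\omega\bigr\}.
\]
This is the tail of the Hermite series of $e^{i\omega\cdot x}$. Under the standard normal law, it has $L^2$ norm at most one and is orthogonal to polynomials of degree at most two. The third derivatives of $\widetilde\eta$ are $O(w^{-d-3})$. Expanding $\widetilde\eta$ at zero therefore gives
\begin{equation}\label{eq:hermite}
\E_{\theta_0}\,g_\omega(R_n)=O(n^{-3/2}w^{-3}),\qquad|\omega|\le n^\delta .
\end{equation}

\subsubsection*{The first two moments:}

Let $\widehat W_j$ be column $j$ of $-(\nabla\rho)^{-1}$, and put $\widehat{\mathcal D}_j\eta=\dv(\eta\widehat W_j)$. The map $\eta\mapsto\widetilde\eta$ carries $\widehat{\mathcal D}_j$ to $-\partial_j$. Gaussian integration by parts in \eqref{eq:change}, combined with \eqref{eq:point}, gives
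\begin{align*}
\E_{\theta_0}R_{n,j}&=-n^{-1/2}\int\E_\theta\bigl[\widehat{\mathcal D}_j\eta(\theta);\mathcal G\bigr]d\theta+O(n^{-2}),\\
\E_{\theta_0}R_{n,j}R_{n,k}-I_{jk}&=n^{-1}\int\E_\theta\bigl[\widehat{\mathcal D}_j\widehat{\mathcal D}_k\eta(\theta);\mathcal G\bigr]d\theta+O(n^{-2}).
\end{align*}
The coefficients of these differential operators at $\theta$ are smooth functions of the first three derivatives of $\rho$, and are bounded on $\mathcal G$. Let $\mathcal D_j$ be the operator in $\vt$ obtained by using $W(\vt;\theta,\theta)$ in place of $\widehat W$. By Lemma~\ref{lem:state}(i), (iii) and (iv), the expected coefficients differ by $O(n^{-1}\log n)$ from those of $\mathcal D_j$ and $\mathcal D_j\mathcal D_k$ at $\vt=\theta$. This replacement changes the two integrals by $O(w^{-2}n^{-1}\log n)$.

With summation over $p$ and $q$,
\[
\mathcal D_j\eta=\partial_{\vt_p}(\eta W_{pj}),\qquad
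\mathcal D_j\mathcal D_k\eta=\partial_{\vt_p}\partial_{\vt_q}(\eta W_{pj}W_{qk})-\partial_{\vt_p}\bigl(\eta W_{qk}\,\partial_{\vt_q}W_{pj}\bigr),
\]
where $\eta=\eta(\vt)$. In an integral over the diagonal $\vt=\theta$, an outer derivative $\partial_{\vt_p}$ may be replaced by $-\partial_{\theta_p}$, because $\partial_{\vt_p}+\partial_{\theta_p}$ is a total derivative. The two integrals thus become $-\int\eta a_j$ and $\int\eta B_{jk}$, with $a$ and $B$ as in \eqref{eq:a} and \eqref{eq:B}.

Since $a$ and $B$ are smooth, their integrals against $\eta$ equal their values at $\theta_0$ up to $O(w^{k_0})$. This proves the two moment formulas, with errors $O(n^{-3/2+5\delta})$ and $O(n^{-2+5\delta})$.

Let $\widehat N_{n,\theta}$ be the characteristic function of $N_{n,\theta}$. Uniformly in $\omega$,
\[
\widehat N_{n,\theta}(\omega)=e^{-|\omega|^2/2}\Bigl(1+\frac{i\omega\cdot a}{\sqrt n}-\frac{\omega^\T B\omega}{2n}\Bigr)+O(n^{-3/2}).
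\]
Inserting the moments into \eqref{eq:hermite}, we conclude that
\begin{equation}\label{eq:low}
\sup_{|\omega|\le n^\delta}\bigl|\E_\theta e^{i\omega\cdot R_n}-\widehat N_{n,\theta}(\omega)\bigr|=O(n^{-3/2+6\delta}).
\end{equation}
Fourier inversion gives the claim for Schwartz functions. As $\delta$ is arbitrary, Theorem~\ref{thm:smooth} follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof2}

It remains to control the higher frequencies.

\begin{lemma}\label{lem:decay}
Under (A.1)--(A.3), $\E_\theta e^{i\omega\cdot R_n}=O(n^{-p})$ for every $p$, uniformly in $n^\delta\le|\omega|\le n^{3/2-\delta}$.
\end{lemma}

\begin{proof}
We use only the randomness of the last $H$ observations. Put $\zeta=\delta/10$, and let $H$ be the smallest even integer that is at least $n^{1+2\zeta/3}|\omega|^{-2/3}$. With $\kappa=|\omega|Hn^{-3/2}$, we have
\begin{equation}\label{eq:scales}
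n^{6\zeta}\le H\le Cn^{1-6\zeta},\qquad H\kappa^2\asymp n^{2\zeta},\qquad\kappa+\kappa H/\sqrt n\le Cn^{-2\zeta}.
\end{equation}
Let $m=n-H$ and $\bar u=\hth_m$. Throughout, $m<t\le n$. Derivatives in $u$ are used only when $\bar u$ and $u_t$ lie in a fixed small ball about $\theta$. This event belongs to $\F_{t-1}$ and has a negligible complement, so we omit its indicator.

\emph{Step 1: the phase is almost additive.} By Lemma~\ref{lem:state}(i),
\[
D_t-D_m=\frac1t\sum_{m<s\le t}\{\gamma(Z_s;\theta,u_s)-\bar\gamma(\theta,u_s)\}+\Os(Hn^{-3/2})=\Os(\sqrt H/n).
\]
Lemma~\ref{lem:state}(ii) first gives $u_t-\bar u=\Os(\sqrt H/n)$. Using this bound and the linear part of $F$, it then gives
\begin{equation}\label{eq:move}
u_t-\bar u=\frac1nJ^{-1}\sum_{m<s<t}\nabla\ell(Z_s;\theta,\bar u)+\Os(Hn^{-3/2}).
\end{equation}
Define the $\F_m$-measurable vector $b=n^{-1/2}\partial_Dr(\theta,D_m)^\T\omega$. Up to $\Os(|\omega|/n)$, its score block is $n^{-1/2}V\omega$ and its other blocks are zero. Expanding $r$ at $D_m$ gives
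\[
\omega\cdot R_n=\Psi_0+\sum_tb\cdot\gamma(Z_t;\theta,u_t)+\Os(\kappa),
\]
where $\Psi_0=\sqrt n\,\omega\cdot r(\theta,D_m)-Hb\cdot D_m$ is $\F_m$-measurable.

The sum $\sum_t\{\gamma(Z_t;\theta,u_t)-\gamma(Z_t;\theta,\bar u)\}$ is $\Os(H^{3/2}/n)$. Its score block is
\[
\sum_t\partial_u\nabla\ell(Z_t;\theta,u_t)(u_t-\bar u)+\Os(H^2/n^2)=-\Gamma\sum_t(u_t-\bar u)+\Os(H/n).
\]
Here we applied Burkholder's inequality, and used that the conditional mean of $\partial_u\nabla\ell$ is $-\Gamma+\Os(n^{-1/2})$. Now insert \eqref{eq:move}. Its remainder contributes $\Os(\kappa H/\sqrt n)$ to the phase, and all other remainders contribute $\Os(\kappa)$. By \eqref{eq:scales},
\begin{equation}\label{eq:phase}
\omega\cdot R_n=\Psi+\Os(n^{-2\zeta}),\qquad\Psi=\Psi_0+\sum_t\psi_t(Z_t),
\end{equation}
where
\begin{equation}\label{eq:psi}
\psi_t(z)=b\cdot\gamma(z;\theta,\bar u)-\frac{n-t}{n^{3/2}}\,(V\omega)^\T\,\Gamma J^{-1}\nabla\ell(z;\theta,\bar u).
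\end{equation}

\emph{Step 2: freezing the design.} Let $\Qb$ agree with $\Pb_\theta$ on $\F_m$, and make the last $H$ observations conditionally independent with density $f(\cdot\mid\theta,\bar u)$. Under both measures, $u_t$ and $R_n$ denote the same functions of the data. The density of $\Pb_\theta$ with respect to $\Qb$ on $\F_t$ is
\[
\Lambda_t=\prod_{m<s\le t}\frac{f(Z_s\mid\theta,u_s)}{f(Z_s\mid\theta,\bar u)} .
\]
Expand each summand of $\log\Lambda_t$ at $u_s$. The linear terms form a $\Pb_\theta$-martingale, so $\log\Lambda_t=\Os(H/n)$.

We claim that every $\Pb_\theta$-negligible event $\mathcal A$ is $\Qb$-negligible. Let $\tau$ be the first time at which $|\log\Lambda_t|>1$. The event $\{\tau\le n\}$ is $\Pb_\theta$-negligible, and
\[
\Qb(\mathcal A)\le e\,\Pb_\theta(\mathcal A)+e^2\,\Pb_\theta(\tau\le n)+\Qb(\tau\le n,\ \Lambda_\tau<e^{-2}).
\]
On the last event, the increment of $\log\Lambda$ at time $t=\tau$ exceeds one in absolute value. This requires either $G_1(Z_t)\ge cn^{1/3}$ or $|u_t-\theta|+|\bar u-\theta|>n^{-1/3}$. The first possibility is $\Qb$-negligible by (A.1). The second, intersected with $\{\tau\ge t\}$, is a $\Pb_\theta$-negligible event in $\F_{t-1}$ on which $\Lambda_{t-1}\ge1/e$. It is therefore $\Qb$-negligible too. Summing over $t$ proves the claim.

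\emph{Step 3: removing the remainder.} We expand the non-additive part of the phase so that each term leaves most observations free. This device is familiar from the theory of $U$-statistics \citep{BGZ86}.

Call a random variable \emph{sparse} if, for some constant $C$, it is a sum of $O(n^C)$ terms of the following kind. Each term is a function of $Z_1,\ldots,Z_m$ and at most $C$ of the later observations, and each of its $L^p(\Qb)$ norms is $O(n^C)$. Sparseness is preserved by sums of $n$ uniformly sparse variables, and by products of a bounded number of them.

Suppose that every $u_t$ equals a sparse vector plus $\Os(\epsilon_n)$, where $\epsilon_n\le n^{-1/2}$. This holds initially with the vector $\theta$ and $\epsilon_n=n^{-1/2}$. In
\[
D_t=\frac1t\Bigl\{mD_m+\sum_{m<s\le t}\gamma(Z_s;\theta,u_s)\Bigr\},
\]
expand $\gamma$ to degree $K$ in $u_s-\theta$, and insert these approximations. This approximates $D_t$ by a sparse vector with error $\Os(\epsilon_nH/n+n^{-A})$. Expanding $F$ to degree $K$ then approximates every $u_t$ with the same error.

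Since $H/n\le Cn^{-6\zeta}$, a bounded number of repetitions reduces the error to $\Os(n^{-A})$. Expanding $r$ and $\ell$ in the same way shows that
\[
\Xi=\log\Lambda_n+i(\omega\cdot R_n-\Psi)
\]
equals a sparse variable $\widetilde\Xi$ plus $\Os(n^{3-A})$. Also $\Xi=\Os(n^{-2\zeta})$, by \eqref{eq:phase} and Step 2.

Outside a negligible event we thus have $|\Xi|\le n^{-\zeta}$ and $|\Xi-\widetilde\Xi|\le n^{4-A}$. Take $A\ge5$. Then $e^\Xi=\Pi+O(n^{4-A})$ outside that event, where
\[
\Pi=\sum_{j\le A/\zeta}\widetilde\Xi^j/j!
\]
is sparse. Let $\mathcal E=\{|D_m|+|\bar u-\theta|\le n^{-1/2+\zeta}\}$, an event in $\F_m$ with negligible complement. Discard the exceptional events under $\Pb_\theta$, change the measure, and replace $e^\Xi$ by $\Pi$. By Step 2 and the Cauchy--Schwarz inequality, the first exceptional event can then be restored under $\Qb$. The result is
\begin{equation}\label{eq:Q}
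\E_\theta e^{i\omega\cdot R_n}=\E_\Qb[e^{i\Psi}\Pi;\mathcal E]+O(n^{4-A}).
\end{equation}

For a real function $\psi$, define $\sn{\psi}\ge0$ by $\sn{\psi}^2=1-|\E_{\theta,\bar u}e^{i\psi(Z)}|^2$. In each term of $\Pi$, condition on $\F_m$ and integrate out the later observations that the term does not involve. Each contributes a factor of modulus at most $\exp(-\sn{\psi_t}^2/2)$, and at most $C$ such factors are missing. Since $A$ is arbitrary, the lemma follows from \eqref{eq:Q} once we show that
\begin{equation}\label{eq:spread}
\sum_t\sn{\psi_t}^2\ge cn^{2\zeta}\quad\text{on }\mathcal E .
\end{equation}

\emph{Step 4: proof of \eqref{eq:spread}.} For independent copies $Z$ and $Z'$,
\[
\sn{\psi}=2^{-1/2}\bigl\|e^{i\{\psi(Z)-\psi(Z')\}}-1\bigr\|_2 .
\]
Hence $\sn{\psi\pm\psi'}\le\sn{\psi}+\sn{\psi'}$, and $\sn{\psi}$ is at most the standard deviation of $\psi(Z)$.

Suppose that (A.3)(b) holds. For $t\le m+H/2$, the first term of \eqref{eq:psi} cancels in the difference $\psi_{t+H/2}-\psi_t$. Because $\Gamma$ is nonsingular, this difference equals $v\cdot\nabla\ell$ for a vector $v$ with $|v|\asymp\kappa$. We have $\kappa\to0$, and the score has covariance at least $2cI$ and bounded fourth moments. Therefore
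\[
\sn{\psi_t}+\sn{\psi_{t+H/2}}\ge\sn{v\cdot\nabla\ell}\ge c\kappa .
\]
Summing over the $H/2$ pairs bounds the sum in \eqref{eq:spread} below by $cH\kappa^2\asymp n^{2\zeta}$.

Suppose instead that (A.3)(a) holds, and put $\varrho=|\omega|/\sqrt n\le n^{1-\delta}$. By Lemma~\ref{lem:state}(ii), the blocks of $b$ satisfy, on $\mathcal E$,
\[
|b^{(1)}|\asymp\varrho,\qquad|b^{(2)}|=o(\varrho),\qquad|b^{(j)}|=O(\varrho n^{-1+2\zeta})=o(\min(1,\varrho))\quad(j\ge3).
\]
The second term of \eqref{eq:psi} has standard deviation $O(\kappa)$, and $\kappa=\varrho H/n=o(\min(1,\varrho))$. Condition (A.3)(a) and subadditivity give $\sn{\psi_t}\ge c\min(1,\varrho)$. Finally,
\[
H\min(1,\varrho^2)\ge\min(H,|\omega|^{4/3})\ge n^{6\zeta},
\]
which proves \eqref{eq:spread}.
\end{proof}

We now complete the proof of Theorem~\ref{thm:main}. Let $X$ be an independent random vector with a Schwartz density, whose characteristic function vanishes outside the unit ball. Add $n^{-3/2+\delta}X$ both to $R_n$ and to a vector with law $N_{n,\theta}$.

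By Fourier inversion, \eqref{eq:low} and Lemma~\ref{lem:decay}, the densities of the two sums differ uniformly by $O(n^{-3/2+(d+6)\delta})$. Both sums have bounded moments of all orders, so they leave the ball of radius $n^\delta$ with negligible probability. Their total variation distance is therefore $O(n^{-3/2+(2d+6)\delta})$.

Outside a negligible event, the added vector has length at most $n^{-3/2+2\delta}$. The standard normal measure of the $h$-neighborhood of the boundary of a convex set is at most $C_dh$ \citep[Section 3]{BR76}. For large $n$ the same holds for $N_{n,\theta}$, with another constant. Removing the added vector thus costs $O(n^{-3/2+2\delta})$, uniformly over convex sets. Taking $\delta$ small proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:inference}}\label{sec:proof3}

We work outside a negligible event, so that the estimates lie in a compact subset of $U$. For $\rho=\rho[L_n/n]$ we have $\rho(\hth_n)=0$ and $\rho(\theta^{(1)})=\rho_1(\theta)\mathbf e_1$, where $\mathbf e_1$ is the first unit vector. Between these points and $\theta$, $\nabla\rho=-V^{-1}+\Os(n^{-1/2})$. Hence
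\begin{equation}\label{eq:lin}
\hth_n-\theta=\frac{VR_n}{\sqrt n}+\Os(n^{-1}),\qquad
\theta^{(1)}-\theta=\frac{V(R_n-R_{n,1}\mathbf e_1)}{\sqrt n}+\Os(n^{-1}).
\end{equation}
Put $X=R_n-a/\sqrt n$. A remainder $\Os(n^{-3/2})$ exceeds $n^{-3/2+\varepsilon}$ only on a negligible event. It can be ignored below, since the approximating laws have bounded densities.

(i) By \eqref{eq:lin},
\[
R_n^*=\Bigl(1-\frac s{2n}\Bigr)X_1-\frac1n(\nabla a_1)^\T VX+\Os(n^{-3/2}).
\]
If $R_n$ has law $N_{n,\theta}$, the linear part is normal with mean zero and variance
\[
1+n^{-1}\{B_{11}-a_1^2-s-2(\nabla a_1)^\T V\mathbf e_1\}+O(n^{-2})=1+O(n^{-2}).
\]
Now apply Theorem~\ref{thm:main} to half-spaces.

(ii) Theorem~\ref{thm:main} is uniform in the parameter, so it may be evaluated at $\theta^{(1)}$. With \eqref{eq:lin}, this gives $H_n(R_{n,1};\theta^{(1)})=\Phi(Y)+O(n^{-3/2+\varepsilon})$, where
\[
Y=\Bigl(1-\frac{B_{11}-a_1^2}{2n}\Bigr)X_1-\frac1n(\nabla a_1)^\T V(X-X_1\mathbf e_1)+\Os(n^{-3/2}).
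\]
Under $N_{n,\theta}$, the linear part again has mean zero and variance $1+O(n^{-2})$. We conclude as in (i).

(iii) Replacing $B(\hth_n)$ by $B(\theta)$ changes the square root of the statistic by $\Os(n^{-3/2})$. The sets $\{x:\sum_{j\le q}x_j^2\le y\}$ are convex. Up to $O(n^{-3/2})$ in $L^1$, the density of $N_{n,\theta}$ is the standard normal density multiplied by
\[
1+\frac{a\cdot x}{\sqrt n}+\frac{x^\T Bx-\operatorname{tr}B}{2n}.
\]
By symmetry, the integral of this product over such a set is unchanged when $a$ is replaced by zero and $B$ by $\bar BI$, where $\bar B=q^{-1}\sum_{j\le q}B_{jj}$. To the same accuracy, this is the probability of the set under $N(0,(1+\bar B/n)I)$, which proves the claim.

(iv) By \eqref{eq:lin}, the statistic equals
\[
X_1+\frac{a_1^{\rm fb}}{\sqrt n}-\frac1n(\nabla a_1^{\rm fix})^\T VX+\Os(n^{-3/2}).
\]
Under $N_{n,\theta}$, the affine part is normal with mean $a_1^{\rm fb}/\sqrt n$ and variance $1+O(1/n)$. Theorem~\ref{thm:main} completes the proof. \qed

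\end{document}
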